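# How Fast Can Reduced Variance Sampling Match Its Oracle? The Exact Regret Exponent in Discounted Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly adaptive data collection for policy evaluation can approach an oracle that knows the reward variances. Mukherjee, Hanna and Nowak (2022) give a regret rate of $n^{-3/2}$ in deterministic tree MDPs whose oracle action proportions are at least a constant $\beta$. We show that, uniformly over the depth of the tree, the minimax regret after $K$ episodes is $K^{-r}$ up to logarithmic factors. The exponent $r\in(1,2]$ is an explicit function of $\beta$, the discount factor $\gamma$ and the branching. In deterministic trees, the exponent $3/2$ is attainable if and only if $\gamma^2\le\beta$, and the exponent $2$ if and only if $\gamma\le\beta$. For $\gamma$ near one, $r$ is near one and the condition on the oracle does not improve it. The lower bound covers the true mean squared error of every sampling rule and every estimator. The matching upper bound extends to directed acyclic graphs.

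## 1 Introduction

The accuracy of a policy value estimate depends on the behavior policy that collects the data. For tree-structured Markov decision processes (MDPs), Mukherjee et al. (2022) derive the behavior policy that an oracle with known reward variances would use. Their algorithm, ReVar, imitates this oracle. Its *regret* is its excess mean squared error (MSE).

Their Theorem 2 treats deterministic trees with $S$ states, $A$ actions and $n\ge4SA$ samples. If the oracle gives every action probability at least $\beta$ in every state, the terms displayed in that bound are $\widetilde O(n^{-3/2})$. The size of the tree enters them only through the depth and $\log SA$. A condition that is local to each state thus appears to give a rate that ignores the size of the tree. We ask what the best such rate is.

We make three contributions.

1. **A lower bound.** We give an explicit exponent $r$ that no algorithm can beat, even on trees with $n\ge4SA$. When $\gamma^2>\beta$, it rules out the rate $n^{-3/2}$. With two actions, $\beta=1/4$ and $\gamma=0.9$, the best exponent is about $1.13$, even for the uniform target policy.
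2. **A matching upper bound.** Sampling from ReVar's proportions and using a doubly robust estimator attains $r$ at every depth, without knowing $\beta$. In deterministic trees with $\gamma^2<\beta$, this is polynomially faster than $n^{-3/2}$.
3. **Beyond deterministic trees.** Both bounds allow known stochastic transitions. The same exponent is optimal in directed acyclic graph (DAG) MDPs, for which Mukherjee et al. left the regret analysis open.

Section 2 defines the problem, and Section 3 develops intuition in bandits. Section 4 treats trees, Section 5 treats DAGs, and Section 6 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Notation

We consider MDPs with levels $1,\dots,L$, a single root and $A$ actions in each state. Every state is reachable. An episode moves down one level at each step, so $K$ episodes give $n=KL$ samples. In a *tree MDP*, each non-root state has exactly one parent state-action pair.

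Let $E$ be the set of state-action pairs, and let $\ell(e)$ be the level of $e$. A visit to $e$ returns a reward in $[0,1]$ with mean $\mu_e$ and variance $\sigma_e^2$, independently of the past and of the next state.

For a policy $b$, let $q_e^b$ be the probability that an episode contains $e$. The set $\mathcal Q$ of these vectors consists of the nonnegative solutions of the linear flow equations. The target policy $\pi$ has full support, and its value is
$$v=\sum_ew_e\mu_e,\qquad w_e=\gamma^{\ell(e)-1}q_e^\pi .$$

### 2.2 Policy Evaluation

As in the regret analysis of Mukherjee et al., the transition function $P$ is known and only the reward distributions are unknown. An *algorithm* collects $K$ episodes by any adaptive, possibly randomized rule and returns any estimate $Y$.

For $z\in\mathbb R^E$, with $0/0=0$, define
$$F_z(q)=\sum_e\frac{w_e^2z_e^2}{q_e},\qquad B_z^2=\min_{q\in\mathcal Q}F_z(q),\qquad G_z(q)=F_z(q)-B_z^2 .$$
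Sample means based on $Kq_e$ visits to each pair estimate $v$ with variance $F_\sigma(q)/K$.

In a tree, Cauchy–Schwarz applied from the leaves upward gives the recursion of Mukherjee et al. (2022, Theorem 1):
$$Q_z(s,a)^2=z_{(s,a)}^2+\gamma^2\sum_{s'}P(s'|s,a)B_z(s')^2,\qquad B_z(s)=\sum_a\pi(a|s)Q_z(s,a).\tag{1}$$
The value at the root is $B_z$, and a minimizing policy is $b_z(a|s)=\pi(a|s)Q_z(s,a)/B_z(s)$. If $B_z(s)=0$, every choice at $s$ is optimal and we take the uniform one.

The oracle policy is $b^*=b_\sigma$, and the regret is
$$\mathcal R_K=\mathbb E(Y-v)^2-B_\sigma^2/K .$$
Our benchmark is the variance that the oracle minimizes. Proposition 2 of Mukherjee et al. displays a larger expression, which its proof obtains as an upper bound on this variance.

### 2.3 Related Work

For bandits, the problem is adaptive stratified sampling. Carpentier and Munos (2011) and Carpentier et al. (2015) obtain problem-dependent bounds of order $n^{-3/2}$ using upper confidence bounds on standard deviations. Carpentier and Munos (2012) prove a distribution-free lower bound of order $A^{1/3}n^{-4/3}$ for the *pseudo-regret*, which scores the sample counts and ignores the estimate. We borrow their use of Bernoulli rewards with small means. The recent local lower bounds of Aznag et al. (2026) also score sample counts, under a max-type loss.

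For two arms, Neopane et al. (2025) obtain logarithmic Neyman regret, which corresponds to $\widetilde O(K^{-2})$ here. They combine optimism with the adaptive doubly robust estimator of Kato et al. (2020). We use the same combination, with marginal importance weights as in Kallus and Uehara (2020).

For MDPs, Mukherjee et al. (2024) state an $\widetilde O(n^{-3/2})$ upper bound under safety constraints. They also state a lower bound of order $\sqrt{SAL^2}\,n^{-3/2}$, working with the certainty-equivalence estimator. That lower bound involves neither $\gamma$ nor a restriction on the oracle proportions. Convex design over occupancy measures appears in Tarbouriech and Lazaric (2019) and Mutný et al. (2023). Exponents that depend on discount and branching are familiar from planning (Bubeck and Munos, 2010).

To our knowledge, no earlier work determines the depth-uniform regret of data collection for policy evaluation.

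## 3 The Price of Learning in Multi-armed Bandits

This section is motivation and is not used in the proofs. When $L=1$,
$$G_\sigma(q)=\sum_a\frac{(w_a\sigma_a-B_\sigma q_a)^2}{q_a}.$$
After $Kq_a$ pulls, $\sigma_a$ is known to accuracy about $(Kq_a)^{-1/2}$. This suggests that arm $a$ adds
$$w_a^2/(Kq_a)^2\tag{2}$$
to the MSE. In a bandit with $q_a\ge\beta$, the total is $O(K^{-2})$.

In a tree, $w_e/q_e$ is a product of factors $\gamma\pi/b^*$ along a path. It can grow exponentially with depth although $b^*\ge\beta$ everywhere.

Two tasks remain. We must show that (2) is unavoidable for estimators that may be biased and may share information across pairs. We must then find the trees in which these terms have the largest sum.

## 4 Optimal Regret in Tree MDPs

### 4.1 The Regret Exponent

Fix integers $A\ge2$ and $J\ge1$, and numbers $\gamma\in(0,1)$, $\alpha\in[0,1/A]$ and $\beta\in(0,1/A)$.

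**Definition 1 (Instance class).** The class $\mathfrak T$ consists of all tree MDPs of any finite depth, with their target policies, such that every pair has at most $J$ successors and
$$\pi(a|s)\ge\alpha,\qquad b^*(a|s)\ge\beta\qquad\text{for all }s,a.$$

The setting of Theorem 2 of Mukherjee et al. is $J=1$ and $\alpha=0$. Taking $\alpha=1/A$ fixes the uniform target policy.

Let $\mathcal P_x$ be the set of distributions on $A$ actions with all entries at least $x$. Define
$$\Lambda(\kappa,u)=J^{1-\kappa}\max_{\pi\in\mathcal P_\alpha,\ b\in\mathcal P_\beta}\ \sum_ab_a^\kappa\Big(\frac{\gamma\pi_a}{b_a}\Big)^u,$$
$$\kappa^*=\min\big\{\kappa\in[0,1):\ \Lambda(\kappa,u)\le1\text{ for some }u\in[2-2\kappa,2]\big\},\qquad r=2-\kappa^*.$$
The set is nonempty because
$$\Lambda(\kappa,\kappa)=(AJ)^{1-\kappa}\gamma^\kappa,\tag{3}$$
which is below one for $\kappa$ near one. The minimum is attained by continuity.

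**Theorem 1.** *There are constants $C,K_0$, depending only on $(A,J,\gamma,\alpha,\beta)$, such that the following hold for all $K\ge K_0$.*

*(i) Every algorithm has $\mathcal R_K\ge K^{-r}/\log^CK$ on some instance in $\mathfrak T$ with $4SA\le K$.*

*(ii) Algorithm 1, run on the first $\lceil\log K/\log(1/\gamma)\rceil$ levels, has $\mathcal R_K\le CK^{-r}\log^4K$ on every instance in $\mathfrak T$.*

The instances in (i) have depth $O(\log K)$, so the exponent is the same in $n$ and in $K$.

**Corollary 1.** *For $J=1$ and $\alpha=0$:*

*(a) $r=2$ if and only if $\gamma\le\beta$.*

*(b) If $\beta\le\gamma\le\sqrt\beta$, then $r=1+\dfrac{\log(1/\beta)}{\log(\gamma^2/\beta^3)}$.*

*(c) $r\ge3/2$ if and only if $\gamma^2\le\beta$.*

*For all $J$ and $\alpha$:*

*(d) Let $\gamma_0=\max\{(AJ)^{-1/2},\ A[\beta^{A-1}(1-(A-1)\beta)]^{1/A}\}$, which is less than one. If $\gamma\ge\gamma_0$, then*
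$$r=1+\frac{\log(1/\gamma)}{\log(AJ/\gamma)},$$
*and Theorem 1(ii) holds without any condition on $b^*$.*

The proof is in Appendix E. For $A=2$, $J=1$, $\alpha=0$ and $\beta=1/4$, it gives these values.

| $\gamma$ | $\le0.25$ | $0.4$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| $r$ | $2$ | $1.596$ | $1.5$ | $1.132$ | $1.014$ |

Thus, when $\gamma^2>\beta$, no algorithm has regret $\widetilde O(n^{-3/2})$ throughout the range $n\ge4SA$. The terms treated as lower order in such a bound must dominate on some trees. This does not contradict a statement about one fixed tree as $n\to\infty$.

Two informal examples show where the exponents come from.

**Example 1 (One path can be hard).** Let $\pi$ concentrate on a path of length $\ell$ along which the oracle uses proportion $\beta$. By (2), the last pair costs about $(\gamma/\beta)^{2\ell}/K^2$. For the oracle to neglect this pair, its standard deviation must be about $(\beta/\gamma)^\ell$. A Bernoulli reward with that deviation produces successes under the oracle as long as $K\beta^\ell(\beta/\gamma)^{2\ell}\ge1$. The largest such $\ell$ gives part (b).

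**Example 2 (Many paths can be hard).** Let $\pi$ be uniform, and let the oracle proportions have geometric mean $\gamma/A$. About $A^\ell$ paths have $q_e\approx w_e\approx(\gamma/A)^\ell$, and each costs $K^{-2}$. Choosing $(A/\gamma)^\ell\approx K$ gives part (d) for $J=1$.

### 4.2 A Lower Bound for Every Estimator

A *cut* is a set of pairs that every trajectory meets exactly once. A *block* is the set of all last-level pairs of a subtree with deterministic transitions. Put $\delta=1/\log K$.

**Lemma 1.** *Fix a tree, a target policy, a positive $q\in\mathcal Q$, a cut $\mathcal C$, a nonempty $\mathcal H\subseteq\mathcal C$ and $\lambda>0$. Put $\tau_e=\lambda q_e/w_e$. Suppose that:*

1. *$\tau_e\le\delta$ for all $e\in\mathcal C$;*
2. *$(w_e,q_e,\tau_e)$ has a common value $(w,\bar q,\tau)$ on $\mathcal H$, with $K\bar q\tau^2=\delta^{-2}$;*
3. *$\mathcal H$ is a disjoint union of blocks of common size $M\ge\delta^{-3}$.*

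*Let $K$ exceed an absolute constant. Then for every algorithm there are rewards, equal to zero off $\mathcal C$ and with $|\sigma_e-\tau_e|\le\delta\tau_e$ on $\mathcal C$, for which*
$$\mathcal R_K\ge c_1|\mathcal H|\,\frac{w^2}{(K\bar q)^2}.$$
*Here $c_1>0$ is an absolute constant.*

**Proof (Overview):** One parameter moves all the means on the cut. The van Trees argument (Gill and Levit, 1995) for this parameter recovers the oracle variance, up to controlled errors. We keep the remainder that the argument normally discards. It is the squared distance between the estimation error and a multiple of the score.

We then perturb each Bernoulli reward in $\mathcal H$ by an independent three-valued variable. The value plus the scaled score is strictly convex in that variable, so no estimator can match it at all three values. The full proof is in Appendix C. ∎

To obtain Theorem 1(i), we apply minimax duality to the definition of $\kappa^*$. This produces action frequencies along which the sum in Lemma 1 is large. A cyclic shift of the levels keeps the required variances feasible along the paths. Appendix D gives the construction.

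### 4.3 Reduced Variance Sampling with a Doubly Robust Estimator

Let $\iota=\log(4|E|K^4)$. Before episode $k$, let $T_e^k$, $\hat\mu_e^k$ and $(\hat\sigma_e^k)^2$ be the visit count, sample mean and unbiased sample variance of $e$. Undefined statistics are set to zero.

**Algorithm 1.** For $k=1,\dots,K$:

1. Set $\epsilon_e^k=\sqrt{6\iota/(1+T_e^k)}$ and $\bar\sigma^k=\hat\sigma^k+\epsilon^k$.
2. Compute $b_{\bar\sigma^k}$ from (1), and let $q^k$ be its occupancy vector.
3. Sample one episode from this policy. Let $E_k$ be its pairs and $R_e^k$ its rewards.
4. Set $\displaystyle Y^k=\sum_ew_e\hat\mu_e^k+\sum_{e\in E_k}\frac{w_e}{q_e^k}(R_e^k-\hat\mu_e^k)$.

Return $Y=K^{-1}\sum_kY^k$.

The proportions are ReVar's, up to the tuning of the confidence width. ReVar tracks them deterministically and uses sample means, whereas Algorithm 1 samples from them and is unbiased.

### 4.4 Regret Analysis

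The algorithm competes with the best balance between following the oracle and covering the pairs that matter to $\pi$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every positive $q\in\mathcal Q$, Algorithm 1 satisfies*
$$\mathcal R_K\le CL\left[\frac{G_\sigma(q)}K+\iota^2\sum_e\frac{w_e^2}{Kq_e\max\{1,Kq_e\}}\right]+\frac{8L^2}{K^3}.$$

No lower bound on variances or proportions is needed, and the MDP may have more states than the budget can visit.

**Proof (Overview):** The square root of $G_z(q)$ is Lipschitz in $z$. Each episode therefore pays for the *square* of the confidence widths. A second use of this property compares that payment with its value under $q$. Pairs that the algorithm samples much less often than $q$ can be absorbed into the left side, and the other pairs accumulate visits quickly. The full proof is in Appendix A. ∎

Theorem 1(ii) follows by mixing the oracle with a policy proportional to $(b^*)^\kappa(\gamma\pi/b^*)^u$. The calculation is in Appendix B.

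## 5 Optimal Regret Beyond Trees

In a DAG MDP, several paths may reach one state, and (1) no longer gives the optimum. Minimizing $F_z$ over $\mathcal Q$ is still a convex program. We use its solution in step 2 of Algorithm 1 and measure regret against the true optimum $B_\sigma^2/K$.

**Theorem 3.** *Theorem 2 holds in every DAG MDP. Theorem 1 holds, with the same exponent $r$, for the class of DAG MDPs with at most $J$ successors per pair, $\pi\ge\alpha$, and some optimal behavior policy $b^*\ge\beta$.*

**Proof (Overview):** The lower bound is inherited from trees. For the upper bound, merging paths can only decrease the sum in Theorem 2. Appendices A and B are written for DAG MDPs. ∎

## 6 Conclusion and Future Works

We determined, up to logarithmic factors, the regret that a local lower bound on the oracle proportions guarantees at all depths. In deterministic trees, $3/2$ is the optimal exponent exactly when $\gamma^2=\beta$.

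Three questions remain. We have not optimized the logarithmic factors or the constants. We do not know whether ReVar with its original estimator attains the exponent. Finally, unknown transitions change the oracle variance itself and would need a separate analysis.

## Appendix A: Regret of Algorithm 1

The function $F_z(q)$ is jointly convex in $(z,q)$. Hence $B_z^2$ is finite, convex and homogeneous of degree two, so $z\mapsto B_z$ is a seminorm.

**Lemma 2 (Stability).** *Let $q\in\mathcal Q$ be positive and let $x,y\ge0$.*

*(i) If $y>0$ and $q'$ minimizes $F_y$, then $G_y(q)=\sum_e\frac{w_e^2y_e^2}{q_e}\big(\frac{q_e}{q'_e}-1\big)^2$.*

*(ii) $\sqrt{G_x(q)}\le\sqrt{G_y(q)}+\sqrt{F_{x-y}(q)}$.*

**Proof.** Suppose $y>0$. Then $q'$ is positive, so it lies in the relative interior of $\mathcal Q$. Put $\lambda_e=w_ey_e/q'_e$. First-order optimality gives $\sum_e\tilde q_e\lambda_e^2=B_y^2$ for every $\tilde q\in\mathcal Q$. Therefore
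$$F_x(\tilde q)=D_x(\tilde q)+2\sum_ew_ex_e\lambda_e-B_y^2,\qquad D_x(\tilde q):=\sum_e\frac{(w_ex_e-\lambda_e\tilde q_e)^2}{\tilde q_e}\ge0 .$$
Thus $G_x(q)=D_x(q)-\min D_x\le D_x(q)$. Equality holds for $x=y$ because $D_y(q')=0$, which proves (i).

The triangle inequality gives $\sqrt{D_x(q)}\le\sqrt{D_y(q)}+\sqrt{F_{x-y}(q)}$. This proves (ii) for $y>0$, and continuity extends it to $y\ge0$. ∎

**Proof of Theorem 2.**

**Step 1 (Variance of one episode).** Given the past, $Y^k$ has mean $v$. Hence $\mathbb E(Y-v)^2=K^{-2}\sum_k\mathbb EV_k$, where $V_k$ is the conditional variance of $Y^k$. Conditioning on the trajectory and applying Cauchy–Schwarz to its $L$ pairs gives
$$V_k\le F_\sigma(q^k)+L\,F_{\mu-\hat\mu^k}(q^k).\tag{4}$$

**Step 2 (Good event).** Consider $T\ge2$ i.i.d. variables in $[0,1]$. Their sample standard deviation is within $\sqrt{2\iota/(T-1)}$ of the true one except with probability $2e^{-\iota}$ (Maurer and Pontil, 2009, Theorem 10). Hoeffding's inequality gives the same for the mean. A union bound over $e$ and $T\le K$ shows that, with probability at least $1-K^{-3}$,
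$$|\hat\sigma_e^k-\sigma_e|\le\epsilon_e^k,\qquad|\hat\mu_e^k-\mu_e|\le\epsilon_e^k\qquad\text{for all }e,k.$$
These bounds are trivial when $T_e^k\le1$.

We always have $\sqrt{6\iota/K}\le\bar\sigma_e^k\le2\sqrt{6\iota}$ and $F_{\mathbf 1}(q^\pi)\le L$. Optimality of $q^k$ gives
$$F_{\mathbf 1}(q^k)\le\frac K{6\iota}F_{\bar\sigma^k}(q^\pi)\le4KL .$$
By (4), $V_k\le8KL^2$. The bad event therefore adds at most $8L^2/K^3$ to the MSE.

**Step 3 (Comparison with $q$).** Work on the good event, and write $\epsilon,\bar\sigma$ for $\epsilon^k,\bar\sigma^k$. Then $\bar\sigma\ge\epsilon$ and $|\bar\sigma-\sigma|\le2\epsilon$. Since $G_{\bar\sigma}(q^k)=0$, Lemma 2(ii) and (4) give
$$V_k-B_\sigma^2\le(L+4)F_\epsilon(q^k).\tag{5}$$

If $q_e^k\le q_e/2$, the term of $e$ in Lemma 2(i), with $y=\bar\sigma$, is at least $w_e^2\epsilon_e^2/(2q_e^k)$. For the other pairs, $1/q_e^k\le2/q_e$. Using Lemma 2(ii) again,
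$$F_\epsilon(q^k)\le2G_{\bar\sigma}(q)+2F_\epsilon(q)\le4G_\sigma(q)+18F_\epsilon(q).$$
Pairs with $q_e^k\le q_e/36$ contribute at most $F_\epsilon(q^k)/36$ to $F_\epsilon(q)$. Moving them to the left gives
$$F_\epsilon(q^k)\le8G_\sigma(q)+216\,\iota\sum_e\frac{w_e^2}{q_e}\cdot\frac{\mathbb I\{q_e^k>q_e/36\}}{1+T_e^k}.\tag{6}$$

**Step 4 (Sum over episodes).** We have
$$\mathbb E\sum_k\frac{q_e^k}{1+T_e^k}=\mathbb E\sum_k\frac{\mathbb I\{e\in E_k\}}{1+T_e^k}\le1+\log K\le\iota .$$
The expected sum over $k$ of the last fraction in (6) is therefore at most $\min\{K,36\iota/q_e\}$. Substitute (6) into (5), sum over $k$ and divide by $K^2$. ∎

## Appendix B: The Upper Bound at Every Depth

We prove Theorem 1(ii) and its DAG version. Constants may depend on the parameters of the class.

**Step 1 (Parameters).** Put $\kappa=\kappa^*$ and choose $u\in[2-2\kappa,2]$ with $\Lambda(\kappa,u)\le1$. If $u<\kappa$, uniform $\pi$ and $b$ show that
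$$\Lambda(\kappa,u)\ge(AJ)^{1-\kappa}\gamma^u\ge\Lambda(\kappa,\kappa),$$
and we replace $u$ by $\kappa$. So we may assume $u\ge\kappa$.

**Step 2 (Comparison policy).** Define
$$f(s,a)=J^{1-\kappa}\,b^*(a|s)^{\kappa-u}\,(\gamma\pi(a|s))^u .$$
Since $\sum_af(s,a)\le1$, there is a policy $b^\circ\ge f$. Set
$$t=\tfrac12K^{\kappa-1},\qquad q=(1-t)q^{b^*}+tq^{b^\circ}.$$
Then $q$ is positive and $F_\sigma(q)\le(1+2t)B_\sigma^2$. Also, $B_\sigma^2\le F_{\mathbf 1}(q^\pi)\le1/(1-\gamma^2)$.

**Step 3 (Truncation).** Let $L_0=\lceil\log K/\log(1/\gamma)\rceil$. Let $\sigma'$ equal $\sigma$ on the first $L_0$ levels and zero afterward. Then
$$0\le B_\sigma-B_{\sigma'}\le B_{\sigma-\sigma'}\le\gamma^{L_0}/\sqrt{1-\gamma^2}=O(1/K),$$
so $G_{\sigma'}(q)=O(K^{\kappa-1})$.

The estimator is unbiased for the truncated value, which is within $O(1/K)$ of $v$. Its regret thus exceeds its regret in the truncated MDP by at most $O(K^{-2})$. That MDP has $K^{O(1)}$ pairs, so $\iota=O(\log K)$.

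**Step 4 (One path).** Write $\Phi(w,q)=w^2/(Kq\max\{1,Kq\})$. Consider a path $\omega$ of $\ell$ pairs starting at the root. Let $\rho_\omega$ be the product of its $\ell-1$ transition probabilities. Let $b_\omega,p_\omega,f_\omega$ be the products of $b^*,\gamma\pi,f$ along it.

Let $w_\omega$ and $q_\omega$ be the contributions of $\omega$ to $w_e$ and $q_e$ at its last pair $e$. Cauchy–Schwarz and $q_e\ge q_\omega$ give
$$\Phi(w_e,q_e)\le\sum_{\omega\text{ ending at }e}\Phi(w_\omega,q_\omega).$$

Put
$$\xi=J^\ell\rho_\omega,\quad x=KJ^{-\ell}b_\omega,\quad W=KJ^{-\ell}p_\omega,\quad y=K^\kappa J^{-\ell}f_\omega,\quad m=\max\{x,y\}.$$
Then $Kw_\omega=\xi W/\gamma$, $Kq_\omega\ge\xi m/2$ and $W^u=yx^{u-\kappa}$. Hence
$$W^2=y\cdot y^{2/u-1}x^{2-2\kappa/u}\le y\,m\max\{1,m\}.$$
The inequality holds because the last two exponents are nonnegative and their sum, $1+(2-2\kappa)/u$, lies in $[1,2]$. It follows that
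$$\Phi(w_\omega,q_\omega)\le\frac{4y}{\gamma^2K^2}\cdot\frac{\xi\max\{1,m\}}{\max\{1,\xi m\}}\le\frac{4y(1+\xi)}{\gamma^2K^2}=\frac{4K^{\kappa-2}}{\gamma^2}(J^{-\ell}+\rho_\omega)f_\omega .$$

**Step 5 (Sum over paths).** Recall that $\sum_af(s,a)\le1$ and that each pair has at most $J$ successors. Over paths of length $\ell$, both $\sum_\omega\rho_\omega f_\omega$ and $\sum_\omega J^{-\ell}f_\omega$ are therefore at most one. The sum in Theorem 2 is thus $O(L_0K^{\kappa-2})$, which gives $\mathcal R_K=O(K^{\kappa-2}\log^4K)$. ∎

If $u=\kappa$, then $f$ does not involve $b^*$, and this proof uses no condition on $b^*$.

## Appendix C: The Local Lower Bound

We prove Lemma 1. Throughout, $K$ is large and $\mathcal D$ denotes the data together with the algorithm's randomness. We may assume that $Y$ is bounded, since clipping it to the range of $v$ cannot increase the MSE. Put
$$n_0=K\bar q,\quad g=\frac{w^2}{n_0^2},\quad\varepsilon=\frac1{32},\quad c_0=\frac{\varepsilon^4}{2880},\quad\eta=\sqrt{c_0},\quad t=c_0\delta^2,\quad\Delta=\frac\varepsilon{\sqrt{n_0}}=\varepsilon\delta\tau .$$
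Note that $\lambda/K=w\tau/n_0$ and $n_0\tau^2=\delta^{-2}$.

**Step 1 (Bounded noise).** Let $\varsigma=1/(12K)$ and $Z_0=\int e^{-x^2/2}dx$. Consider the $C^1$ density $Z^{-1}(e^{-x^2/4}-\varsigma)_+^2$. The inequality $(a-\varsigma)_+^2\ge a^2-2a\varsigma$ gives $Z\ge(1-3\varsigma)Z_0$.

The variance and the location Fisher information of this density are each at most $Z^{-1}\int x^2e^{-x^2/2}dx=Z_0/Z$. Rescaling gives a centered variable $\xi$ with variance one, Fisher information at most $1+1/K$, and $|\xi|=O(\sqrt{\log K})$.

**Step 2 (Prior).** Draw $\theta\in[-\eta\Delta,\eta\Delta]$ with density proportional to $(1-\theta^2/(\eta\Delta)^2)^2$. This prior has Fisher information $I_0=10/(\eta\Delta)^2$. Independently draw $\zeta_e$ uniformly from $\{-1,0,1\}$ for each $e\in\mathcal H$. The rewards are as follows.

- Off $\mathcal C$, the reward is zero.
- On $\mathcal C\setminus\mathcal H$, it is $\frac12+\tau_e(\theta+\xi)$, with a fresh $\xi$ at each visit. This lies in $[0,1]$ because $\tau_e\le\delta$.
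- On $\mathcal H$, it is Bernoulli with mean $\sin^2(\phi_e/2)$, where $\phi_e=\arcsin(2\tau)+\zeta_e\Delta+(1-t)\theta$.

On $\mathcal H$ we have $\phi_e\in(0,3\tau]$, $\sigma_e=\frac12\sin\phi_e$ and $|\sigma_e-\tau|\le\Delta\le\delta\tau$. So every instance in the prior is allowed by the lemma. From now on, expectations include the prior. Put $X=\sum_{e\in\mathcal C}w_e\sigma_e$.

**Step 3 (MSE of the oracle).** Start from $q$ and redistribute the mass $M\bar q$ of each block in proportion to $\sigma_e$. This is feasible because the block's subtree is deterministic. Using $\sum_{\mathcal C}q_e=1$, the resulting design gives
$$B_\sigma^2\le2\lambda X-\lambda^2+\sum_{\text{blocks }\mathcal B}\frac{w^2}{M\bar q}\Big(\sum_{e\in\mathcal B}(\sigma_e-\tau)\Big)^2 .$$
Given $\theta$, the variables $\sigma_e-\tau$ are independent and bounded by $\Delta$. Their means have absolute value at most $\eta\Delta/2+\Delta^2/6\le\eta\Delta$. Hence
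$$\frac{\mathbb EB_\sigma^2}K\le\frac{2\lambda\mathbb EX-\lambda^2}K+|\mathcal H|\,g\,\varepsilon^2\Big(\frac1M+\eta^2\Big).\tag{7}$$

**Step 4 (The van Trees identity).** Let $\Psi$ be the $\theta$-derivative of the log joint density of $(\theta,\zeta,\mathcal D)$. Integration by parts in $\theta$ gives $\mathbb E[(Y-v)\Psi]=\mathbb E\,\partial_\theta v$. Therefore
$$\mathbb E(Y-v)^2=\mathbb E\Big(Y-v-\frac\lambda K\Psi\Big)^2+\frac{2\lambda}K\mathbb E\,\partial_\theta v-\frac{\lambda^2}{K^2}\mathbb E\Psi^2 .\tag{8}$$

Let $T_e$ be the total number of visits to $e$, so that $\sum_{\mathcal C}T_e=K$. The score $\Psi$ is the prior score plus martingale increments, one for each reward on the cut. An increment has conditional variance $(1-t)^2\le1-t$ on $\mathcal H$, and at most $1+1/K$ elsewhere. Thus
$$\mathbb E\Psi^2\le I_0+K+1-t\sum_{e\in\mathcal H}\mathbb ET_e .$$
Also, $\partial_\theta v=X-tw\sum_{\mathcal H}\sigma_e\ge X-2t|\mathcal H|w\tau$.

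Let $U_e$ be the number of ones observed at $e\in\mathcal H$. Up to a function of $(\theta,\mathcal D)$, the quantity $v+\lambda\Psi/K$ equals $\sum_{\mathcal H}\psi_e(\phi_e)$, where
$$\psi_e(\phi)=w\sin^2\frac\phi2+\frac{(1-t)\lambda}K\Big[U_e\cot\frac\phi2-(T_e-U_e)\tan\frac\phi2\Big].$$
The likelihood factorizes over pairs, even under adaptive sampling. So the $\zeta_e$ are independent given $(\theta,\mathcal D)$. The first term on the right of (8) is therefore at least $\sum_{\mathcal H}\Gamma_e$, where
$$\Gamma_e=\mathbb E\operatorname{Var}\big(\psi_e(\phi_e)\mid\theta,\mathcal D\big).$$

Combining these bounds with (7) gives
$$\mathbb E\mathcal R_K\ge\sum_{e\in\mathcal H}\Big[\Gamma_e+c_0g\Big(\frac{\mathbb ET_e}{n_0}-4\Big)\Big]-|\mathcal H|g\varepsilon^2\Big(\frac1M+c_0\Big)-\frac{11g}{(\eta\varepsilon\delta)^2}.\tag{9}$$

**Step 5 (Each bracket in (9) is at least $c_0g$).** This is immediate if $\mathbb ET_e>5n_0$. Assume $\mathbb ET_e\le5n_0$.

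Let $\mathbb P_j$ be the law of $(\theta,\mathcal D)$ given $\zeta_e=j$, with density $p_j$. Under $\mathbb P_0$, the mean of $T_e$ is at most $15n_0$. So the event $\mathcal E=\{T_e\le60n_0\}$ has $\mathbb P_0(\mathcal E)\ge3/4$.

Changing $\zeta_e$ from $0$ to $\pm1$ moves the Bernoulli mean by at most $(1+\delta)\tau\Delta$, and both variances are at least $(1-\delta)^2\tau^2$. The $\chi^2$ bound then shows that the KL divergence per visit is at most $2\Delta^2$. Apply the chain rule conditionally on $\theta$ and the other $\zeta$'s, and then average. This gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{\pm1})\le30n_0\Delta^2=30\varepsilon^2 .$$
By Pinsker's inequality, both total variation distances are at most $1/8$. Hence
$$\int_{\mathcal E}\min_jp_j\ge\frac34-\frac18-\frac18=\frac12 .$$

On $(0,3\tau]$, the function $\cot(\phi/2)$ is convex and the second derivative of $\tan(\phi/2)$ is at most $\phi$. On $\mathcal E$ this gives
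$$\psi_e''\ge w\big(\tfrac12\cos3\tau-180\tau^2\big)\ge w/4 .$$
The three possible values $y_{-1},y_0,y_1$ of $\psi_e(\phi_e)$ thus satisfy $y_1-2y_0+y_{-1}\ge w\Delta^2/4$. By Cauchy–Schwarz, for every real $y$,
$$\sum_j(y_j-y)^2\ge\frac{w^2\Delta^4}{96}=\frac{\varepsilon^4g}{96}.$$
Each value of $\zeta_e$ has prior probability $1/3$, so
$$\Gamma_e\ge\frac13\cdot\frac12\cdot\frac{\varepsilon^4g}{96}=5c_0g .$$
The bracket is again at least $c_0g$.

**Step 6 (Conclusion).** Since $|\mathcal H|\ge M\ge\delta^{-3}$, (9) gives
$$\mathbb E\mathcal R_K\ge|\mathcal H|g\Big[c_0-\varepsilon^2(\delta^3+c_0)-\frac{11\delta}{c_0\varepsilon^2}\Big]\ge\frac{c_0}2|\mathcal H|g$$
for large $K$. Some instance in the prior has at least this regret. ∎

## Appendix D: Construction of the Hard Trees

We prove Theorem 1(i). Put $\kappa=\kappa^*$. Steps 1 and 2 assume $\kappa>0$. If $\kappa=0$, skip them and take $\ell=0$, $D=0$ and $\mathcal W=\{\text{empty word}\}$, reading all multiples of $\ell$ as zero.

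**Step 1 (Duality).** Minimality of $\kappa$ and continuity imply $\Lambda(\kappa,u)\ge1$ for all $u\in[2-2\kappa,2]$.

Call a triple $(p,\pi,b)$ of action distributions a *profile* if
$$\pi\ge\max\{\alpha,\delta\},\qquad b\ge\beta+\delta,\qquad\sum_ap_a\log(1/b_a)\ge\log A .$$
Associate with it the numbers
$$h=\sum_ap_a\log\frac J{p_a},\qquad c=\sum_ap_a\log\frac J{b_a},\qquad d=\sum_ap_a\log\frac{\gamma\pi_a}{b_a}.$$
We claim that for each $u\in[2-2\kappa,2]$, some profile has $h-\kappa c+ud\ge-O(\delta)$, uniformly in $u$.

If $u\le\kappa$, then $\kappa\in[2-2\kappa,2]$. The uniform profile gives at least $\log\Lambda(\kappa,\kappa)\ge0$.

If $u>\kappa$, take a maximizer $(\pi,b)$ in the definition of $\Lambda$. By the rearrangement inequality, we may take $\pi$ and $b$ oppositely ordered. Mix each with the uniform distribution, using weight $\delta/(1/A-\beta)$. This preserves the orderings and meets the first two constraints. It multiplies the sum in $\Lambda$ by at least $1-O(\delta)$.

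Now take $p_a\propto b_a^\kappa(\gamma\pi_a/b_a)^u$. Then
$$h-\kappa c+ud=\log\Big(J^{1-\kappa}\sum_ab_a^\kappa(\gamma\pi_a/b_a)^u\Big)\ge-O(\delta).$$
Moreover, $p$ and $1/b$ are similarly ordered. Chebyshev's sum inequality and Jensen's inequality give the third constraint, which proves the claim.

Apply the minimax theorem to $u$ and the compact convex hull of the points $(h,c,d)$. By Carathéodory's theorem, we obtain at most four profiles $(p_i,\pi_i,b_i)$ and weights $\nu_i$ whose average $(h,c,d)$ satisfies the claimed inequality for all $u$. The endpoints $u=2$ and $u=2-2\kappa$ give
$$h+2d\ge\kappa\chi-O(\delta),\qquad\chi:=\max\{c,c+2d\}.\tag{10}$$
Here $\log(AJ)\le\chi\le\log(J/\beta^3)$.

**Step 2 (Action sequences).** For a constant $C_1$ chosen below, let
$$\ell=\lfloor(\log K-C_1\log\log K)/\chi\rfloor .$$
Until $C_1$ is chosen, $O(\cdot)$ does not depend on it.

Choose integers $\ell_{i,a}\ge0$ that sum to $\ell$ and satisfy $|\ell_{i,a}-\ell\nu_ip_{i,a}|\le1$. Assign $\sum_a\ell_{i,a}$ of the levels $1,\dots,\ell$ to profile $i$. Consider the action words that use action $a$ at exactly $\ell_{i,a}$ of the levels assigned to $i$. By Stirling's formula, their number is $J^{-\ell}\exp(\ell h+O(\log\log K))$.

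Along each word, the increments $\log(\gamma\pi_{i,a}/b_{i,a})$ have the same sum
$$D=\ell d+O(\log\log K).$$

We now use a cyclic shift, as in Spitzer (1956). Start a word just after an index that minimizes the partial sums of its increments centered by $D/\ell$. Its $j$-th partial sum is then at least $jD/\ell\ge\min\{0,D\}$.

One shift works for at least a $1/\ell$ fraction of the words. Apply it to the level assignment and to those words, and call the resulting set $\mathcal W$.

**Step 3 (The tree).** In the first $\ell$ levels, every pair has $J$ equally likely successors. A level assigned to $i$ has target policy $\pi_i$ and reference policy $b_i$. Append $\ell_0=\lceil3\log_A\log K\rceil$ levels with deterministic transitions, in which both policies are uniform. Let $b$ denote the reference policy and put $q=q^b$.

Let $\mathcal H$ consist of the last-level pairs whose first $\ell$ actions form a word in $\mathcal W$. It is a union of blocks of size $M=A^{\ell_0}\ge\delta^{-3}$. Let $\mathcal C$ consist of $\mathcal H$ and the pairs in the first $\ell$ levels at which the action sequence first stops being a prefix of a word in $\mathcal W$. This is a cut.

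The weights and occupancies are constant on $\mathcal H$, with $w/\bar q=\gamma^{\ell_0-1}e^D$. Up to errors of $O(\log\log K)$,
$$\log|\mathcal H|=\ell h,\qquad\log(1/\bar q)=\ell c,\qquad\log(w/\bar q)=\ell d .\tag{11}$$

**Step 4 (Conditions of Lemma 1).** Set $\tau=1/(\delta\sqrt{K\bar q})$ and $\lambda=\tau w/\bar q$. Conditions 2 and 3 then hold.

On $\mathcal C\setminus\mathcal H$, the bound on partial sums and $\pi\ge\delta$ give $w_e/q_e\ge\delta\min\{1,e^D\}$. So for every $e\in\mathcal C$,
$$\tau_e^2\le\frac{\tau^2\max\{1,e^{2D}\}}{\delta^2}=\frac{\exp(\ell\chi+O(\log\log K))}K\le(\log K)^{O(1)-C_1}.$$
Also,
$$SA\le2(AJ)^\ell M\le2e^{\ell\chi}M\le K(\log K)^{O(1)-C_1}.$$
A large enough $C_1$ gives both condition 1 and $4SA\le K$.

**Step 5 (Membership in $\mathfrak T$).** Let $z_e=\tau_e$ on $\mathcal C$ and $z_e=0$ elsewhere. Write $q(s)$ and $w(s)$ for the sums of $q_e$ and $w_e$ over the actions at $s$. At states reached before the cut is crossed, backward induction in (1) gives
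$$\pi(a|s)Q_z(s,a)=\lambda\,b(a|s)\,q(s)/w(s).$$
So $b_z=b$ at those states.

The recursion (1) is monotone and positively homogeneous in $z$. Every instance supplied by Lemma 1 therefore satisfies
$$b^*(a|s)\ge\frac{1-\delta}{1+\delta}(\beta+\delta)>\beta$$
at those states, for large $K$, because $\beta<1/2$. After the cut, $B_\sigma(s)=0$ and $b^*$ is uniform. Hence the instance lies in $\mathfrak T$.

**Step 6 (Regret).** Lemma 1, (11) and (10), with $\delta\ell=O(1)$, give
$$\mathcal R_K\ge K^{-2}\exp\big(\ell(h+2d)-O(\log\log K)\big)\ge K^{\kappa-2}/\log^CK .\qquad∎$$

**Remark (The loss is not caused by rounding).** Let $J=1$. On these instances, $q_e^{b^*}=w_e\sigma_e/B_\sigma$ on the cut. An oracle can round $Kq_e^{b^*}$ to integers $N_e$ that sum to $K$. Using sample means, and zero at unvisited pairs, its MSE is
$$\frac{B_\sigma^2}K+\frac{B_\sigma^2}{K^2}\sum_{e\in\mathcal C}\frac{(N_e-Kq_e^{b^*})^2}{N_e}.$$
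We have $N_e\ge\beta K\bar q/2$, $|\mathcal C|\le AL|\mathcal H|$ and $B_\sigma\le2\lambda$. The second term is therefore $O(\delta^5)$ times the bound of Lemma 1. So Theorem 1(i) also holds against this implementable oracle.

## Appendix E: Closed Forms of the Exponent

**Parts (a)–(c) of Corollary 1.** Let $J=1$, $\alpha=0$ and $\kappa\le1/2$. Then $u\ge1$, so the maximum in $\Lambda$ puts all of $\pi$ on an action with $b_a=\beta$. Hence
$$\Lambda(\kappa,u)=\beta^\kappa(\gamma/\beta)^u .$$
If $\gamma\le\beta$, then $\kappa=0$ is feasible. Otherwise the best choice is $u=2-2\kappa$, and $\kappa$ is feasible exactly when
$$\kappa\ge\frac{2\log(\gamma/\beta)}{\log(\gamma^2/\beta^3)}.$$
The right side is positive, and it is at most $1/2$ exactly when $\gamma^2\le\beta$. This proves (a)–(c).

**Part (d).** The strict AM–GM inequality gives $\gamma_0<1$. Put $\kappa_0=\log(AJ)/\log(AJ/\gamma)$. Since $AJ\gamma^2\ge1$, we have $\kappa_0\ge2/3$. Thus $u=\kappa_0$ is allowed, and $\Lambda(\kappa_0,\kappa_0)=1$ by (3).

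Conversely, the geometric means of vectors in $\mathcal P_\beta$ fill an interval that contains $[\beta^{A-1}(1-(A-1)\beta)]^{1/A}$ and $1/A$. So some $b\in\mathcal P_\beta$ has geometric mean $\gamma/A$. With this $b$ and uniform $\pi$, AM–GM gives
$$\Lambda(\kappa,u)\ge(AJ)^{1-\kappa}\gamma^\kappa>1$$
for every $u$ and every $\kappa<\kappa_0$. Hence $\kappa^*=\kappa_0$.

Since we can take $u=\kappa^*$, the last observation of Appendix B removes the condition on $b^*$. ∎
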